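# Sharp thresholds for the sufficiency of the outlier eigenvector of a generalized Wigner matrix with a rank-one perturbation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generalized Wigner matrix with a continuous positive variance profile, a smooth entry density and a finite fourth moment is perturbed by $\theta ee'$. The strength $\theta\gg\sqrt N$ is known, and the unit vector $e$ ranges over a Hölder ball of exponent $\beta\le1$. The outlier eigenvector is known to look like the signal plus Gaussian noise in a weak topology. We determine when the outlier eigenpair can replace the matrix in the sense of Le Cam. For Lipschitz signals this happens if and only if the entries are Gaussian, the profile is constant and $\theta\gg N^{3/5}$. The critical exponent is $(2\beta+1)/(4\beta+1)$ for $\beta>1/2$, and it jumps to $1$ at $\beta=1/2$. For GOE noise and any $\theta\to\infty$, we also show that the matrix can be converted into signal plus white noise of level $1/\theta$, with vanishing total variation error, if and only if $\beta>1/4$ or $\theta\gg N^{3/4}$. The reverse conversion is possible if and only if $\beta>1/2$ or $\theta\gg N$.

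*Keywords:* generalized Wigner matrix, outlier eigenvector, white noise, Le Cam deficiency.

## 1. Introduction

A low-rank signal added to a large random matrix is usually studied through the extreme eigenpairs. Above a critical strength an eigenvalue leaves the bulk (Baik et al., 2005; Capitaine et al., 2009). For a Wigner matrix with unit variances perturbed by $\theta ee'$, the corresponding eigenvector has squared overlap close to $1-N/\theta^2$ with $e$ (Benaych-Georges and Nadakuditi, 2011). For diverging spikes and inhomogeneous variances, Fan et al. (2019) proved central limit theorems for projections of the eigenvector, and Liu et al. (2026) studied its bias.

Bhattacharya, Chakrabarty and Hazra (2026) take $e$ to be the discretization of a Lipschitz function and regard the eigenvector as a function on $[0,1]$. Their strength $\theta$ lies between $\sqrt N(\log N)^{\xi}$ and $N$. Their Theorem 2.5 states that the centered eigenvector, multiplied by $\theta$, converges to a Gaussian field in $H^{-d}$ for $d>1/2$. In the homogeneous rank-one case the limit is white noise with the signal direction projected out.

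This suggests that a perturbed Wigner matrix can be traded for its outlier eigenvector, and the eigenvector for an observation $h\,dt+\theta^{-1}dB$ of the signal function $h$. Convergence in $H^{-d}$ cannot justify such a trade, since it essentially tests finitely many modes. The strongest form of the statement would be asymptotic equivalence in the sense of Le Cam (1986), which transfers every procedure with bounded loss from one model to the other. In this paper we find how far the white noise description can be improved in this direction. The improvement fails in part of the range above, even for Gaussian entries and a constant profile.

Equivalence with white noise is classical for regression and density estimation above smoothness $1/2$ (Brown and Low, 1996; Nussbaum, 1996), and it fails at $1/2$ (Brown and Zhang, 1998). Ray and Schmidt-Hieber (2018) give matching upper and lower bounds for the deficiencies. For spiked matrices, Bresler and Harbuzova (2025) construct total variation reductions from the covariance model to the Wigner model.

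It is also known that the leading eigenvector can be improved upon when $\theta\asymp\sqrt N$. See Perry et al. (2018) for non-Gaussian noise, Guionnet et al. (2022) for inhomogeneous noise, and Montanari and Venkataramanan (2021) for priors on the entries of $e$. Those results concern particular testing and estimation problems. We are not aware of earlier thresholds for sufficiency of the eigenvector, or for equivalence of this model with white noise, over smoothness classes.

**Main contributions:**

- *The eigenpair in total variation (Theorem 2.1).* For GOE noise and $\theta\gg\sqrt N$, the Gaussian limit holds in total variation for all coordinates jointly. The eigenpair is equivalent to a white noise observation of strength $\sqrt{\theta^2-N}$.
- *Limits on every white noise approximation (Theorem 2.2).* For GOE noise, the conversions from the matrix to white noise and back have different critical smoothness, $1/4$ and $1/2$. The lower bounds hold for all randomized procedures and include the endpoints.
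- *Sufficiency of the eigenpair (Theorem 2.3).* This is the main result. For rank one, $\theta\gg\sqrt N$ and noise as in Assumption 2.1, it gives a necessary and sufficient condition on the entry law, the profile, the smoothness and the strength.

**Outline:** Section 2 describes the model and states the results. Theorem 2.1 is proved in Section 3. Section 4 contains upper and lower bounds for deficiencies. Sections 5 and 6 prove Theorems 2.2 and 2.3. Two elementary lemmas are given in Appendix A.

## 2. The Setup and the Main Results

**Setup and Assumptions:** Let $W$ be the symmetric $N\times N$ matrix with entries
$$W_{ij}=\sigma_{ij}X_{ij},\qquad \sigma_{ij}^2=(1+\mathbf 1_{i=j})\,f(i/N,j/N),\qquad i\le j,$$
where the $X_{ij}$ are independent copies of a variable $X$. The case of Gaussian $X$ and $f\equiv1$ is the GOE. Put
$$A=W+\theta ee'.$$
Only the unit vector $e$ is unknown. Let $\lambda$ be the largest eigenvalue of $A$ and $v$ a corresponding unit eigenvector.

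**Assumption 2.1 (Noise).** The profile $f$ is continuous, symmetric and strictly positive on $[0,1]^2$. The variable $X$ has mean $0$, variance $1$ and a finite fourth moment. It has a density $e^{-U}$, where $U\in C^3(\mathbb R)$ and $U''$, $U'''$ are bounded.

**Assumption 2.2 (Regularity of the signal).** For fixed $\beta\in(0,1]$ and $L>0$, the vector $e$ ranges over
$$\Theta=\Big\{e\in\mathbb R^N:\ |e|=1,\ \ \sqrt N\,|e(i)-e(j)|\le L\,|(i-j)/N|^\beta\ \text{ for all }i,j\Big\}.$$

**Assumption 2.3 (Growth).** The strength $\theta=\theta_N$ tends to infinity with $N$.

The case $\beta=1$ corresponds to the Lipschitz assumption of Bhattacharya et al. (2026). Their class of noise matrices contains the GOE, since doubling a profile on the diagonal preserves Riemann integrability. They fix the signal function, whereas our statements are uniform over $\Theta$.

We compare three experiments indexed by $e\in\Theta$.

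- In $\mathcal A$ one observes $A$.
- In $\mathcal V$ one observes $(\lambda,vv')$.
- In $\mathcal W_\tau$ one observes $y=\omega\tau e+\xi$, where $\xi\sim\mathcal N(0,I_N)$ and $\omega$ is an independent, unobserved, uniform sign.

The sign is included because $A$ does not distinguish $e$ from $-e$. If $h$ is the step function with values $\sqrt N e(i)$, then $y$ lists the rescaled increments of $\omega h\,dt+\tau^{-1}dB$ on the grid. These increments are sufficient for the whole path.

**Notation:** For experiments $\mathcal E=(P_e)$ and $\mathcal F=(Q_e)$, the deficiency is
$$\delta(\mathcal E,\mathcal F)=\inf_K\ \sup_{e}\ d_{TV}(KP_e,Q_e)\in[0,1],$$
where $K$ runs over Markov kernels that do not depend on $e$. It is the error with which $\mathcal F$ can be simulated from $\mathcal E$. It obeys the triangle inequality and does not increase when the parameter set is restricted. For any prior, the supremum is at least the distance between the two joint laws of parameter and observation.

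We write $\Delta(\mathcal E,\mathcal F)$ for the larger of the two deficiencies. The eigenpair is *asymptotically sufficient* if $\delta(\mathcal V,\mathcal A)\to0$.

We say that two random elements are *within $r$* if their laws are at total variation distance at most $r$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. Shifting a standard Gaussian vector by $x$, or a GOE matrix by $M$, moves its law by at most $|x|$ or $\|M\|_F$. We write $a\gg b$ for $a/b\to\infty$ and $\Phi$ for the standard normal distribution function. Constants $C,c$ do not depend on $N$ or $e$. Finally, the effective dimension of $\Theta$ is
$$m_*=\min\{N,\ \theta^{2/(2\beta+1)}\}.$$

### 2.1. Main Results

The first theorem identifies the information in the eigenpair. Its statements hold uniformly over all unit vectors $e$.

**Theorem 2.1 (The eigenpair in total variation).** Let $W$ be the GOE, let $\theta\gg\sqrt N$, and put $\tau=\sqrt{\theta^2-N}$.

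(a) The pair $\big(\lambda,\ \tau(v/(e'v)-e)\big)$ is within $o(1)$ of $\mathcal N(\theta+N/\theta,\,2)\otimes\mathcal N(0,\,I-ee')$.

(b) $\Delta(\mathcal V,\mathcal W_\tau)\to0$.

The next theorem allows any function of the matrix in place of the eigenvector. It does not require an outlier to exist.

**Theorem 2.2 (The matrix and white noise).** Let $W$ be the GOE, and let Assumptions 2.2 and 2.3 hold.

(a) $\delta(\mathcal A,\mathcal W_\theta)\to0$ if and only if $\beta>1/4$ or $\theta\gg N^{3/4}$. This deficiency is $O(m_*^{3/2}/\theta^2)$, and it tends to $1$ if $m_*^{3/2}/\theta^2\to\infty$.

(b) $\delta(\mathcal W_\theta,\mathcal A)\to0$ if and only if $\beta>1/2$ or $\theta\gg N$. This deficiency is $O(m_*/\theta)$, and it tends to $1$ if $m_*/\theta\to\infty$.

For the main result, define
$$\gamma(\beta)=\begin{cases}\dfrac{2\beta+1}{4\beta+1},&1/2<\beta\le1,\\[2mm]1,&0<\beta\le1/2.\end{cases}$$

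**Theorem 2.3 (Sufficiency of the eigenpair).** Let Assumptions 2.1 and 2.2 hold, and let $\theta\gg\sqrt N$.

(a) If $X$ is Gaussian and $f$ is constant, then $\delta(\mathcal V,\mathcal A)\to0$ if and only if $\theta\gg N^{\gamma(\beta)}$. If in addition $\beta\ne1/2$ and $\theta\ll N^{\gamma(\beta)}$, then $\delta(\mathcal V,\mathcal A)\to1$.

(b) If $X$ is not Gaussian or $f$ is not constant, then $\liminf_N\delta(\mathcal V,\mathcal A)>0$.

**Remark 2.1.** Consider the GOE with Lipschitz signals. The matrix is equivalent to $\mathcal W_\theta$ for every $\theta\to\infty$. The eigenvector loses a fraction $N/\theta^2$ of the signal-to-noise ratio $\theta^2$. This loss disappears in any fixed number of modes. Across $m_*=\theta^{2/3}$ modes it is visible unless $\sqrt{m_*}\,N/\theta^2\to0$, which explains the exponent $3/5$.

**Remark 2.2.** As $\beta$ decreases to $1/2$, the exponent $\gamma(\beta)$ increases only to $2/3$. The jump to $1$ comes from a second obstruction, which is the information carried by the matrix entries between two high-frequency modes (Lemma 4.5).

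## 3. The eigenpair in total variation: Proof of Theorem 2.1

We use a weak consequence of eigenvalue rigidity (Erdős et al., 2012, Theorem 2.2). If $H$ is an $n\times n$ GOE matrix, then $\|H\|\le3\sqrt n$ with probability tending to one. Moreover, the Kolmogorov distance between the empirical spectral law of $H/\sqrt n$ and the semicircle law $\rho_{sc}$ is $O_p(n^{-1/2})$.

By orthogonal invariance, the errors below do not depend on $e$, so take $e$ to be the first basis vector. With $n=N-1$, write
$$A=\begin{pmatrix}\theta+\sqrt2\,g&\xi'\\ \xi&H\end{pmatrix},$$
where $g\sim\mathcal N(0,1)$, $\xi\sim\mathcal N(0,I_n)$ and $H$ are independent.

Put $x_0=\theta+n/\theta$. Then $\int(x_0-\sqrt n\,t)^{-1}\rho_{sc}(dt)=1/\theta$. Differentiating in $\theta$ gives $\int(x_0-\sqrt n\,t)^{-2}\rho_{sc}(dt)=1/(\theta^2-n)$. Integration by parts and the Kolmogorov bound yield
$$\operatorname{tr}(x_0-H)^{-1}=\frac n\theta+O_p\Big(\frac N{\theta^2}\Big),\qquad \operatorname{tr}(x_0-H)^{-2}=\frac n{\theta^2-n}+O_p\Big(\frac N{\theta^3}\Big).\tag{3.1}$$

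**Step 1: The eigenvalue decouples.** Let $F(x)=\xi'(x-H)^{-1}\xi$. The eigenvalue $\lambda$ is the unique solution of $x-F(x)=\theta+\sqrt2g$ to the right of the spectrum of $H$.

Given $H$, the variable $F(x_0)$ has mean $\operatorname{tr}(x_0-H)^{-1}$ and variance $2\operatorname{tr}(x_0-H)^{-2}$. Hence $F(x_0)=n/\theta+o_p(1)$ by (3.1). Also $\sup_{x\ge\theta/2}|F'(x)|=O_p(N/\theta^2)=o_p(1)$.

Given $(\xi,H)$, the variable $(\lambda-x_0)/\sqrt2$ is the image of $g$ under the inverse of
$$t\mapsto t-\big(F(x_0+\sqrt2t)-n/\theta\big)/\sqrt2 .$$
By Lemma A.1, $(\lambda,\xi,H)$ is within $o(1)$ of $(\tilde\lambda,\xi,H)$, where $\tilde\lambda\sim\mathcal N(x_0,2)$ is independent of $(\xi,H)$.

**Step 2: The eigenvector.** We have $v/(e'v)-e=(0,(\lambda-H)^{-1}\xi)$. Let $\mu_j$ be the eigenvalues of $H$. Given $(\tilde\lambda,H)$, the variable $\tau^2|(\tilde\lambda-H)^{-1}\xi|^2$ is a weighted chi-square sum with weights $w_j=\tau^2/(\tilde\lambda-\mu_j)^2$.

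Here $\max_j|w_j-1|=o_p(1)$. Since $\tilde\lambda-x_0=O_p(1)$, (3.1) gives
$$\sum_jw_j=n+O_p(N/\theta)=n+o_p(\sqrt n).$$
By Lemma A.2, the pair $(\lambda,\tau^2|v/(e'v)-e|^2)$ is within $o(1)$ of $\mathcal N(x_0,2)\otimes\chi^2_n$. By invariance under the orthogonal maps fixing $e$, the direction of $v/(e'v)-e$ is uniform in $e^\perp$ and independent of this pair. This proves (a).

**Step 3: The same description for white noise.** In law, $y=\omega((\tau+g)e+\xi)$, where $\xi$ is a standard Gaussian vector in $e^\perp$. Put $Q=|\xi|^2$, so that $|y|^2=(\tau+g)^2+Q$.

As a function of $g$, the variable $|y|-\theta$ has derivative $1+o_p(1)$ on compact sets. Its value at $g=0$ is $O_p(\sqrt N/\theta)$. By Lemma A.1, $(|y|,Q)$ is within $o(1)$ of $(\tilde r,Q)$, where $\tilde r\sim\mathcal N(\theta,1)$ is independent of $Q$.

Next, $\tau^2|y/(e'y)-e|^2=\tau^2Q/(|y|^2-Q)$. On $|q-n|\le K\sqrt n$ we have $\tilde r^2-q=\tau^2+O_p(\theta)$. There the map $q\mapsto\tau^2q/(\tilde r^2-q)$ equals $q+o_p(\sqrt n)$ and has derivative $1+o_p(1)$. Apply Lemmas A.2 and A.1 to $(Q-n)/\sqrt{2n}$, and use invariance as in Step 2. It follows that
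$$\big(|y|,\ \tau(y/(e'y)-e)\big)\ \text{ is within $o(1)$ of }\ \mathcal N(\theta,1)\otimes\mathcal N(0,I-ee').$$

Thus the lines spanned by $v$ and by $y$ are within $o(1)$ of each other. They are asymptotically independent of $\lambda$ and of $|y|$, respectively. To pass from $y$ to $(\lambda,vv')$, keep the line and draw a fresh $\lambda$. To go back, keep the line and draw a fresh length and a uniform orientation. This proves (b). ∎

## 4. Technical estimates for the deficiencies

In this section $W$ is the GOE and Assumptions 2.2 and 2.3 hold. Put $\rho=\sqrt{m_*}/\theta$. Then $m_*\to\infty$ and $\rho\to0$.

### 4.1. Upper bounds

We linearize around a preliminary estimate and then use the sample splitting scheme of Nussbaum (1996). For a unit vector $u$, let $d(u)=\min\{|u-e|,|u+e|\}$.

**Lemma 4.1 (Preliminary estimates).** There are maps $y\mapsto u(y)$ and $M\mapsto u(M)$ into the unit sphere such that the following holds for $e\in\Theta$, $\omega=\pm1$ and $t\in[\theta/4,\theta]$. If $y\sim\mathcal N(\omega te,I)$, then $\mathbb E|u(y)-\omega e|^3\le C\rho^3$. If $M=tee'+W$, then $\mathbb E\,d(u(M))^3\le C\rho^3$.

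*Proof.* Split $\{1,\dots,N\}$ into $m=\lceil m_*\rceil$ intervals with at most $\lceil N/m\rceil$ points each. Let $\Pi$ be the projection onto vectors that are constant on each interval. If $m=N$, then $\Pi e=e$. Otherwise $|e-\Pi e|\le Lm_*^{-\beta}=L\rho$.

Take $u(y)=\Pi y/|\Pi y|$. With $\xi=y-\omega te$,
$$|u(y)-\omega e|\le2\,|\Pi y/t-\omega e|\le2L\rho+2|\Pi\xi|/t.$$
Let $u(M)$ be a top eigenvector of $\Pi M\Pi$. The Davis–Kahan inequality (Yu et al., 2015) gives
$$d(u(M))\le2^{3/2}\|\Pi M\Pi/t-ee'\|\le 2^{3/2}\big(2L\rho+\|\Pi W\Pi\|/t\big).$$
Both $|\Pi\xi|$ and $\|\Pi W\Pi\|$ have third moment $O(m^{3/2})$. ∎

**Lemma 4.2 (Local conversions).** Fix a unit vector $u$ and $s,t\ge1$. There are kernels $K_u$ and $J_u$ such that, for every unit vector $e$ and each $\omega=\pm1$:

(a) $K_u$ sends $tee'+W$ to within $t|u-\omega e|^3$ of $\mathcal N(\omega te,I)$;

(b) $J_u$ sends $\mathcal N(\omega se,I)$ to within $3t\,d(u)^2+2|s-t|\,d(u)+e^{-s^2/8}$ of $tee'+W$.

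*Proof.* Let $P=I-uu'$, $\alpha=e'u$, $z=Pe$ and $d=|u-e|$. Then $1-\alpha=d^2/2$ and $|z|\le d$. Let $g\sim\mathcal N(0,1)$ and a GOE matrix $W^\circ$ be drawn independently.

(a) We may assume $\omega=1$, replacing $e$ by $-e$ otherwise. Send $M$ to
$$PMu+\Big(\frac{t+u'Mu}{2}+\frac g{\sqrt2}\Big)u .$$
Since $PWu\sim\mathcal N(0,P)$ and $u'Wu\sim\mathcal N(0,2)$ are independent, the output is Gaussian with covariance $I$. Its mean differs from $te$ by $t(\alpha-1)z+\frac t2(1-\alpha)^2u$. This vector has norm at most $t(d^3/2+d^4/8)\le td^3$.

(b) Put $w=\operatorname{sgn}(u'y)Py$ and send $y$ to
$$(t+\sqrt2g)uu'+wu'+uw'+PW^\circ P.$$
This map is even in $y$, so we may assume $\omega=1$ and $\alpha\ge0$. Then $d=d(u)$. The bound is trivial if $d>1$.

If $d\le1$, then $\alpha\ge1/2$, and $w=Py$ except with probability at most $e^{-s^2/8}$. With $Py$ in place of $w$, the output is a GOE matrix plus $tuu'+s(zu'+uz')$. The Frobenius distance from this mean to $tee'$ is at most
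$$2t|z|^2+\sqrt2\,|s-t\alpha|\,|z|\le3td^2+2|s-t|d.\qquad∎$$

**Lemma 4.3 (Global conversions).** For $\tau\in[\theta/2,\theta]$ and large $N$,
$$\delta(\mathcal A,\mathcal W_\theta)\le C\,\frac{m_*^{3/2}}{\theta^2},\qquad \delta(\mathcal W_\tau,\mathcal A)\le C\Big(\frac{m_*}\theta+\frac{(\theta-\tau)\sqrt{m_*}}\theta\Big).$$

*Proof.* Let $t=\theta/\sqrt2$. With a fresh GOE matrix $W^\circ$, the matrices $A_1,A_2=(A\pm W^\circ)/\sqrt2$ are independent copies of $tee'+W$.

Multiply $u(A_1)$ by a fresh uniform sign to get $u$. Then $|u-\omega e|=d(u)$ for a uniform sign $\omega$ that is independent of $A_1$. Apply $K_u$ to $A_2$ and call the result $y_2$. By Lemmas 4.1 and 4.2, $(\omega,A_1,y_2)$ is within $C\theta\rho^3$ of a triple in which $y_2$ has law $\mathcal N(\omega te,I)$ given $(\omega,A_1)$.

Now apply $K_{u(y_2)}$ to $A_1$ to get $y_1$. At a further cost $C\theta\rho^3$, the vectors $y_1,y_2$ are independent with law $\mathcal N(\omega te,I)$ given $\omega$. Output $(y_1+y_2)/\sqrt2$. This gives the first bound.

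For the second bound, condition on $\omega$ and split $y$ in the same way into independent $y_1,y_2$ of strength $s=\tau/\sqrt2$. Apply $J_{u(y_1)}$ to $y_2$ to get $A_2$, and then $J_{u(A_2)}$ to $y_1$ to get $A_1$. Output $(A_1+A_2)/\sqrt2$. Each step costs at most $C(\theta\rho^2+(\theta-\tau)\rho)+e^{-\theta^2/64}$, and the last term is $O(m_*/\theta)$. ∎

### 4.2. Lower bounds

We restrict the experiments to a cube inside $\Theta$. Fix $\kappa=\min\{1/2,L/(8\pi)\}$. Let $m\le m_*/3$ be an integer tending to infinity, and let $\ell=\lfloor N/m\rfloor\ge3$. Put $\phi_0=N^{-1/2}(1,\dots,1)'$ and
$$\phi_k(i)=\sqrt{2/\ell}\,\sin(2\pi i/\ell)\,\mathbf 1\{(k-1)\ell<i\le k\ell\},\qquad1\le k\le m.$$
These vectors are orthonormal. For $s\in\{\pm1\}^m$ define the unit vector
$$e_s=\sqrt{1-\kappa^2m/\theta^2}\ \phi_0+\frac\kappa\theta\sum_{k=1}^ms_k\phi_k .$$
Since $N/\ell\le2m$ and $m^{\beta+1/2}\le\theta$,
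$$\sqrt N\,|e_s(i)-e_s(j)|\le\frac\kappa\theta\sqrt{\frac{2N}\ell}\ 2\pi\Big(\frac{|i-j|}\ell\Big)^\beta\le8\pi\kappa\Big|\frac{i-j}N\Big|^\beta .$$
Hence $e_s\in\Theta$.

Let $\mathcal C(a,\mu)$ be the experiment, indexed by $s$, in which one observes
$$z=as+\xi\in\mathbb R^m,\qquad B_{ij}=\frac\mu m\,s_is_j+G_{ij}\quad(i<j).$$
All noise variables are independent standard Gaussians. We regard $B$ and $G$ as symmetric matrices with zero diagonal.

Write $A$ in an orthonormal basis extending $\phi_0,\dots,\phi_m$. The only entries whose law depends on $s$ are $\phi_0'A\phi_i$ and $\phi_i'A\phi_j$ with $1\le i\ne j\le m$. In $\mathcal W_\tau$, the sign of $\phi_0'y$ equals $\omega$ with probability $1-o(1)$. Therefore, on the cube and for $\tau\in[\theta/2,\theta]$,
$$\Delta\Big(\mathcal A,\ \mathcal C\big(\kappa\sqrt{1-\kappa^2m/\theta^2},\ \kappa^2m/\theta\big)\Big)=0,\qquad\Delta\big(\mathcal W_\tau,\ \mathcal C(\kappa\tau/\theta,0)\big)\to0.\tag{4.1}$$
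In the next two proofs $s$ is uniform on the cube.

The first lemma shows that a weak quadratic observation cannot make up for a loss in the linear one. For $\mu=0$ it is the known $m^{-1/2}$ barrier to simulating additional observations (Mammen, 1986; Axelrod et al., 2022). The proof uses the information density converse of Verdú and Han (1994).

**Lemma 4.4 (A loss of signal cannot be repaired).** Let $a=\kappa\sqrt{1-\eta}$ with $0\le\eta\to0$, and let $\mu^2\le\kappa^2m\eta$. There is $c=c(\kappa)>0$ such that
$$\delta\big(\mathcal C(a,\mu),\mathcal C(\kappa,0)\big)\ge2\Phi(c\,\eta\sqrt m)-1-o(1).$$

*Proof.* Let $\iota_a(s,z)=\sum_k(as_kz_k-\log\cosh az_k)$. This is the log-density of $\mathcal N(as,I)$ with respect to its average over $s$. For every $z$, the average of $e^{\iota_a(s,z)}$ over $s$ equals $1$.

When $z=as+\xi$, the summands are independent copies of $a^2+ag-\log\cosh(a^2+ag)$, where $g\sim\mathcal N(0,1)$. Call their mean $I(a)$ and their variance $\varsigma(a)^2>0$. Since $\tanh$ is odd and $1$-Lipschitz, $\mathbb E\tanh(a^2+ag)\le a^2$. Gaussian integration by parts and Jensen's inequality give
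$$I'(a)=a\,\mathbb E\big(1-\tanh(a^2+ag)\big)^2\ge a(1-a^2)^2\ge\tfrac9{16}a\qquad(a\le1/2).$$
Hence $I(\kappa)-I(a)\ge\frac9{32}\kappa^2\eta$.

Let $\Lambda$ be the sum of $\iota_a(s,z)$ and the log-likelihood ratio of $B$ against pure noise. Under $\mathcal C(a,\mu)$ the second term is Gaussian, with mean at most $\mu^2/4$ and variance at most $\mu^2/2=o(m)$. Therefore, by Lyapunov's theorem,
$$\mathbb E\Lambda\le mI(\kappa)-\tfrac1{32}\kappa^2m\eta,\qquad\frac{\Lambda-\mathbb E\Lambda}{\sqrt m}\Rightarrow\mathcal N(0,\varsigma(\kappa)^2).\tag{4.2}$$

Let $\hat z$ be obtained from $(z,B)$ by any kernel. Reweighting by $e^{-\Lambda}$ gives a probability measure under which $s$ is uniform and independent of $\hat z$. Hence $\mathbb E\,e^{\iota_\kappa(s,\hat z)-\Lambda}=1$, and by Markov's inequality
$$\mathbb P\big(\iota_\kappa(s,\hat z)>\Lambda+\log m\big)\le1/m.$$

Put $x=mI(\kappa)-\kappa^2m\eta/64$ and $c=\kappa^2/(64\varsigma(\kappa))$. By (4.2), the event $\{\iota_\kappa(s,\hat z)>x\}$ has probability at most $\Phi(-c\eta\sqrt m)+o(1)$. For a true observation from $\mathcal C(\kappa,0)$, its probability is $\Phi(c\eta\sqrt m)+o(1)$. ∎

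The second lemma shows that the quadratic observation cannot be produced from the linear one. The kernel is allowed to alter $z$ as well. We handle this with a nonnegative quadratic form, which an alteration of $z$ can decrease only negligibly.

**Lemma 4.5 (The quadratic part cannot be simulated).** Let $\mu\to\mu_0\in(0,\infty)$. There is $c_1=c_1(\kappa)>0$ such that, with $c=c_1\mu_0$,
$$\liminf\delta\big(\mathcal C(\kappa,0),\mathcal C(\kappa,\mu)\big)\ge\max\Big\{\frac{c^2}{8(24+c^2)},\ 1-\frac{96}{c^2}\Big\}.$$

*Proof.* Let $r=s-\tanh(\kappa z)$, coordinatewise. If $z=\kappa s+\xi$, then given $z$ the $r_k$ are independent and centered, with variance at most $1$ and $|r_k|\le2$. Put $\nu=\mathbb Er_1^2=\mathbb Es_1r_1>0$ and $c_1=\nu^2/4$. Define
$$M=I-\frac B{4\sqrt m},\qquad S(s,z,B)=\begin{cases}(r'Mr-m\nu)/\sqrt m,&\|B\|\le4\sqrt m,\\+\infty,&\text{otherwise.}\end{cases}$$
In the first case $0\le M\le2I$.

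**Step 1: True data.** Under $\mathcal C(\kappa,\mu)$ we have $\|B\|\le4\sqrt m$ with probability tending to one. Moreover $r'Br=\frac\mu m((s'r)^2-|r|^2)+r'Gr$, and $s'r/m\to\nu$ in probability. Hence
$$S=S_0-c+o_p(1),\qquad S_0=\frac{|r|^2-m\nu}{\sqrt m}-\frac{r'Gr}{4m}.$$
The two terms of $S_0$ are centered, with variances at most $4$ and $1/8$. In particular $\mathbb ES_0^2\le12$.

**Step 2: Simulated data.** Let $(\hat z,\hat B)$ be obtained from $z$ by any kernel, and put $\hat S=S(s,\hat z,\hat B)$. Conditioning on $(z,\hat z,\hat B)$ gives $r$ the same law as conditioning on $z$.

Suppose $\|\hat B\|\le4\sqrt m$, and let $M$ be formed from $\hat B$. The residual of $\hat z$ is $r+b$, where $b=\tanh(\kappa z)-\tanh(\kappa\hat z)$. Minimizing over multiples of $b$ gives
$$(r+b)'M(r+b)\ge r'Mr-\frac{(b'Mr)^2}{b'Mb},$$
where the fraction is read as $0$ if $Mb=0$. Its conditional mean is at most $|Mb|^2/(b'Mb)\le2$. Thus, uniformly over kernels,
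$$\hat S\ge S_1-o_p(1),\qquad S_1=\frac{|r|^2-m\nu}{\sqrt m}-\frac{r'\hat Br}{4m}\,\mathbf 1\{\|\hat B\|\le4\sqrt m\}.$$
Since $\hat B$ has zero diagonal, $r'\hat Br$ is conditionally centered. Its conditional variance is at most $2\|\hat B\|_F^2$, which is at most $32m^2$ on the indicated event. Hence $\mathbb ES_1=0$ and $\mathbb ES_1^2\le12$.

**Step 3: Comparison.** Chebyshev's inequality at the level $-c/2$ gives the bound $1-96/c^2$.

For the other bound, let $\psi$ be truncation to $[-K,K]$, so that $|\psi(x)-x|\le x^2/K$. Then
$$\mathbb E\psi(\hat S)-\mathbb E\psi(S)\ge c-\frac{24+c^2}K-o(1).$$
The left side is at most $2K$ times the total variation distance between the two joint laws. Take $K=2(24+c^2)/c$. ∎

## 5. The matrix and white noise: Proof of Theorem 2.2

The upper bounds are given by Lemma 4.3 with $\tau=\theta$. Note that
$$\frac{m_*^{3/2}}{\theta^2}=\min\Big\{\frac{N^{3/2}}{\theta^2},\ \theta^{\frac{1-4\beta}{1+2\beta}}\Big\},\qquad\frac{m_*}\theta=\min\Big\{\frac N\theta,\ \theta^{\frac{1-2\beta}{1+2\beta}}\Big\}.$$
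These ratios tend to zero exactly under the conditions stated in (a) and (b). It remains to prove the lower bounds.

(a) Take $m=\lfloor m_*/3\rfloor$, $\eta=\kappa^2m/\theta^2$ and $\mu=\kappa^2m/\theta$. Then $\eta\to0$ and $\mu^2=\kappa^2m\eta$. By (4.1) and Lemma 4.4,
$$\delta(\mathcal A,\mathcal W_\theta)\ge2\Phi\big(c\,m_*^{3/2}/\theta^2\big)-1-o(1)$$
for some $c>0$. This proves (a).

(b) Suppose $m_*/\theta\ge3K$ along a subsequence, for some $K>0$, and take $m=\lfloor K\theta\rfloor$. Then $\mu=\kappa^2m/\theta\to\kappa^2K$. In (4.1), replacing $\kappa\sqrt{1-\kappa^2m/\theta^2}$ by $\kappa$ moves the mean of $z$ by $O(m^{3/2}/\theta^2)=o(1)$.

So Lemma 4.5, with $\mu_0=\kappa^2K$, bounds $\delta(\mathcal W_\theta,\mathcal A)$ away from zero along the subsequence. If $m_*/\theta\to\infty$, then $K$ may be taken arbitrarily large, and the deficiency tends to $1$. ∎

## 6. Sufficiency of the eigenpair: Proof of Theorem 2.3

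### 6.1. Proof of Theorem 2.3 (a)

After dividing $A$ by $\sqrt f$, we may assume that $W$ is the GOE. Put $\tau=\sqrt{\theta^2-N}$, so that $\theta-\tau\le N/\theta$. Theorem 2.1 and Lemma 4.3 give
$$\delta(\mathcal V,\mathcal A)\le C\Big(\frac{m_*}\theta+\frac{N\sqrt{m_*}}{\theta^2}\Big)+o(1).\tag{6.1}$$

**Case 1: $\beta\le1/2$.** If $\theta\gg N$, the right side of (6.1) tends to zero because $m_*\le N$.

Conversely, $\delta(\mathcal W_\theta,\mathcal W_\tau)=0$, as one sees by rescaling and adding noise. By Theorem 2.1 and the triangle inequality,
$$\delta(\mathcal V,\mathcal A)\ge\delta(\mathcal W_\theta,\mathcal A)-o(1).$$
The remaining claims follow from Theorem 2.2 (b).

**Case 2: $\beta>1/2$.** Now $m_*/\theta\to0$. With $\gamma=\gamma(\beta)$,
$$N\sqrt{m_*}/\theta^2\le(N^\gamma/\theta)^{1/\gamma},$$
and equality holds when $\theta\le N$. So (6.1) tends to zero if $\theta\gg N^\gamma$.

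Conversely, $\delta(\mathcal A,\mathcal W_\theta)\to0$ by Theorem 2.2 (a). Apply Theorem 2.1, then (4.1) and Lemma 4.4 with $m=\lfloor m_*/3\rfloor$, $\eta=N/\theta^2$ and $\mu=0$. We obtain
$$\delta(\mathcal V,\mathcal A)\ge\delta(\mathcal W_\tau,\mathcal W_\theta)-o(1)\ge2\Phi\big(cN\sqrt{m_*}/\theta^2\big)-1-o(1).$$
This is bounded away from zero along any subsequence with $\theta=O(N^\gamma)$. It tends to $1$ if $\theta\ll N^\gamma$. ∎

### 6.2. Proof of Theorem 2.3 (b)

It is not enough to show that $v$ is an inefficient estimator, because the missing information might be stored in its fine structure. Instead, we move the matrix in a way that fixes the eigenpair exactly and changes a likelihood ratio.

We use the following consequence of Latała (2005). A symmetric $N\times N$ matrix whose entries on and above the diagonal are independent and centered, with uniformly bounded fourth moments, has expected norm $O(\sqrt N)$. In particular $\mathbb E\|W\|=O(\sqrt N)$.

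**Step 1: Two signals.** Let $p\not\equiv0$ be a Lipschitz function on $[0,1]$ with integral zero, to be chosen in Step 3. Let $e_0=N^{-1/2}(1,\dots,1)'$. Let $\phi$ be the projection of $(p(i/N)/\sqrt N)_i$ onto $e_0^\perp$, and put
$$e_1=\sqrt{1-|\phi|^2/\theta^2}\ e_0+\phi/\theta.$$
Both $e_0$ and $e_1$ lie in $\Theta$ for large $N$. The matrix $D=\theta(e_1e_1'-e_0e_0')$ satisfies
$$ND_{ij}=p(i/N)+p(j/N)+o(1)$$
uniformly in $i,j$.

From now on we work under $e=e_0$ and regard the $X_{ij}$ as functions of $A$. The log-likelihood ratio of $e_1$ against $e_0$ is
$$\Lambda(A)=\sum_{i\le j}\big[U(X_{ij})-U(X_{ij}-D_{ij}/\sigma_{ij})\big].$$
Since $U'(X)$ is centered with finite variance and $U''$ is bounded, $\Lambda=O_p(1)$.

**Step 2: What sufficiency would imply.** Suppose that $\delta(\mathcal V,\mathcal A)\to0$ along a subsequence, and restrict to it. Let $R=e^\Lambda$ and $\bar R=\mathbb E[R\mid\lambda,vv']$.

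The Hellinger affinity of two laws cannot decrease under a kernel, and it is uniformly continuous in total variation. Hence $\mathbb E\sqrt{\bar R}\le\mathbb E\sqrt R+o(1)$. With $x=\sqrt{R/\bar R}$,
$$\mathbb E\big[\sqrt R\,(x+x^{-1}-2)\big]=2\big(\mathbb E\sqrt{\bar R}-\mathbb E\sqrt R\big)\to0.$$
As $\Lambda=O_p(1)$, it follows that
$$\Lambda(A)-\log\bar R(\lambda,vv')\to0\quad\text{in probability.}\tag{6.2}$$

**Step 3: A direction that the eigenvector does not see.** Let $\zeta$ be a smooth, compactly supported function with $|\zeta|\le1/2$ and $\mathbb E\zeta(X)=0$. Given $A$, draw independent signs $Z_{ij}$, $i\le j$, with
$$\mathbb P(Z_{ij}=z\mid A)=\tfrac12\big(1+z\zeta(X_{ij})\big).$$
Unconditionally, the $Z_{ij}$ are independent uniform signs. We choose $p$, $\zeta$ and a symmetric matrix $B=B(Z)$ such that
$$\|B\|_F\le C,\qquad|Bv|=O_p(N^{-1/2}),\qquad\sum_{i\le j}\frac{D_{ij}B_{ij}}{\sigma_{ij}^2}\,U''(X_{ij})\xrightarrow{\ \mathbb P\ }c_0\ne0.\tag{6.3}$$

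*Case 1: $X$ is not Gaussian.* Then $U''$ is not constant. A difference of two bump functions gives an admissible $\zeta$ with $\mathbb E[\zeta(X)U''(X)]\ne0$. Take any $p$, and put $B_{ij}=D_{ij}Z_{ij}$. Then $\|B\|=O_p(N^{-1/2})$. By Chebyshev's inequality, (6.3) holds with
$$c_0=\frac12\,\mathbb E[\zeta(X)U''(X)]\iint\frac{(p(x)+p(y))^2}{f(x,y)}\,dx\,dy.$$

*Case 2: $X$ is Gaussian and $f$ is not constant.* Take $\zeta=0$. Since $f$ is symmetric and not constant, there are $x_1\ne x_2$ with $f(x_1,x_2)\ne f(x_1,x_1)$. Choose $p$ with $p(x_1)=1$ and $p(x_2)=0$. Choose a continuous $b$ with integral zero that approximates the difference of unit masses at $x_1$ and $x_2$. Then
$$c_0:=\frac12\iint\frac{p(x)+p(y)}{f(x,y)}\,b(x)b(y)\,dx\,dy$$
approximates $1/f(x_1,x_1)-1/f(x_1,x_2)$, so we may fix $b$ with $c_0\ne0$.

On the convex set $\{\|W\|\le\theta/4\}$, the top spectral gap of $A$ is at least $\theta/2$. There $v$, signed so that $e_0'v>0$, is a $(2/\theta)$-Lipschitz function of $W$ in operator norm, hence in Frobenius norm. Let $\tilde v$ be its composition with the Frobenius projection onto this set, and let $\bar v=\mathbb E\tilde v$. Then $|\bar v-e_0|\le2\mathbb E\|W\|/\theta\to0$.

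Let $\psi$ be the projection of $(b(i/N)/\sqrt N)_i$ onto $\bar v^\perp$. The projection changes this vector by $o(1)$ in norm. The variable $\psi'\tilde v$ is centered, and the Gaussian Poincaré inequality bounds its variance by $C/\theta^2$. Hence $\psi'v=O_p(1/\theta)$. Since $U''=1$, the matrix $B=\psi\psi'$ satisfies (6.3).

**Step 4: Moving the matrix.** Let $P=I-vv'$. On the event that the top spectral gap exceeds $\theta/2$, whose probability tends to one, define
$$T(A,Z)=(A+PBP,\ Z).$$
For large $N$, the map $T$ leaves $(\lambda,vv')$ unchanged. In particular it is injective. The matrix $PBP-B$ has trace norm at most $3|Bv|=O_p(N^{-1/2})$. We need three further properties of $T$.

*(i) The Jacobian of $T$ is $1+o(1)$.* Write $A=\lambda vv'+H$, where $H$ is a symmetric operator on $v^\perp$. A displacement $dv$ changes the off-diagonal block of $A$ by $(\lambda-H)dv$. So Lebesgue measure is a constant multiple of $\det(\lambda-H)\,d\lambda\,dv\,dH$.

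The map $T$ translates $H$, and its Jacobian is therefore $\det(I-(\lambda-H)^{-1}PBP)$. The logarithm of this determinant is $O(\sqrt N\|B\|_F/\theta)=o(1)$.

*(ii) The density changes by a factor $e^{O_p(1)}$.* The density $q$ of $(A,Z)$ is proportional to $\exp(-\sum_{i\le j}U_{Z_{ij}}(X_{ij}))$, where $U_z=U-\log(1+z\zeta)$ has a bounded second derivative. Taylor's formula gives
$$\log\frac{q(T(A,Z))}{q(A,Z)}=-\operatorname{tr}(\Psi PBP)+O(1),\qquad\Psi_{ij}=\Psi_{ji}=\frac{1+\mathbf 1_{i=j}}{2\sigma_{ij}}\,U'_{Z_{ij}}(X_{ij}).$$
Given $Z$, the $X_{ij}$ are independent with densities $e^{-U_{Z_{ij}}}$. So the $\Psi_{ij}$, $i\le j$, are conditionally independent and centered, with bounded fourth moments.

Hence $\operatorname{tr}(\Psi B)=O_p(1)$ and $\|\Psi\|=O_p(\sqrt N)$. The trace norm bound gives $\operatorname{tr}(\Psi(PBP-B))=O_p(1)$, and (ii) follows.

*(iii) The map $T$ shifts $\Lambda$ by $c_0+o_p(1)$.* As a function of $X_{ij}$, the $(i,j)$ summand of $\Lambda$ has derivative $D_{ij}U''(X_{ij})/\sigma_{ij}+O(N^{-2})$. Its second derivative is $O(N^{-1})$. Since $\|PBP\|_F\le C$,
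$$\Lambda(A+PBP)-\Lambda(A)=\sum_{i\le j}\frac{D_{ij}(PBP)_{ij}}{\sigma_{ij}^2}\,U''(X_{ij})+O(N^{-1}).$$
By the Cauchy–Schwarz inequality, replacing $PBP$ by $B$ costs $o_p(1)$. Now (iii) follows from (6.3).

**Step 5: Conclusion.** Let $E=\{|\Lambda-\log\bar R|\ge|c_0|/3\}$. By (6.2), $\mathbb P(E)\to0$.

By (i)–(iii), there is a constant $K$ and, for large $N$, an event $F\subset E^c$ with $\mathbb P(F)\ge1/2$ on which the following hold. The map $T$ is defined, it shifts $\Lambda$ by an amount within $|c_0|/3$ of $c_0$, and $(q\circ T)\cdot\operatorname{Jac}T\ge q/K$.

Since $T$ fixes $\bar R$, we have $T(F)\subset E$. By injectivity and a change of variables,
$$\mathbb P(E)\ge\int_F(q\circ T)\operatorname{Jac}T\ge\frac1{2K}.$$
This contradiction completes the proof. ∎

## Appendix A. Technical lemmas

The lemmas are stated for deterministic maps and weights. In Section 3 they are applied conditionally, with hypotheses that hold in probability. The conclusions then hold in probability, by passing to almost surely convergent subsequences.

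**Lemma A.1.** Let $Z_N$ converge to $\mathcal N(0,1)$ in total variation. Let $\varphi_N$ be measurable maps such that, for every $K$, the map $\varphi_N$ is $C^1$ on $[-K,K]$ for large $N$ and
$$\sup_{|x|\le K}\big(|\varphi_N(x)-x|+|\varphi_N'(x)-1|\big)\to0.$$
Then $\varphi_N(Z_N)$ converges to $\mathcal N(0,1)$ in total variation.

*Proof.* We may assume that $Z_N$ is standard normal. For large $N$, the map $\varphi_N$ is a diffeomorphism from $[-K,K]$ onto an interval containing $[1-K,K-1]$. Consider the image of the Gaussian measure restricted to $[-K,K]$. By a change of variables, its density converges uniformly on $[1-K,K-1]$ to the Gaussian density. So the limit superior of the distance is at most $2\Phi(1-K)$. Let $K\to\infty$. ∎

**Lemma A.2.** Let $g_1,\dots,g_n$ be independent standard Gaussians. If $\max_j|w_j-1|\to0$ and $\sum_jw_j=n+o(\sqrt n)$, then $(\sum_jw_jg_j^2-n)/\sqrt{2n}$ converges to $\mathcal N(0,1)$ in total variation. In particular, $\sum_jw_jg_j^2$ is within $o(1)$ of $\chi_n^2$.

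*Proof.* By Lyapunov's theorem, the characteristic function converges pointwise to $e^{-t^2/2}$. For large $n$ its modulus is
$$\prod_j(1+2w_j^2t^2/n)^{-1/4}\le(1+t^2/n)^{-n/4}\le(1+t^2/4)^{-1}.$$
Fourier inversion and dominated convergence give pointwise convergence of the densities. Scheffé's lemma completes the proof. ∎
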